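# $Q$-LEARNING HAS A FULL-GRADIENT LOSS, BUT EVERY BOUNDED LOSS NEEDS EXPONENTIAL PRECISION IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training the hidden layers of a $Q$-network by stochastic gradient descent on a loss gives convergence guarantees, but does not say what the features are worth. We study how well the best possible loss controls the error in $Q^*$, for finite Markov decision processes with bounded rewards, horizon $H=1/(1-\gamma)$ and off-policy data with concentrability $C$. We construct a single-transition loss with no stop-gradient, inner maximization or double sampling. Minimizing it over all value-bounded features, to within a fraction $\eta$ of its range, gives error at most $5H\eta^{\Omega(1/(H\log(2CH)))}$. We then prove that the order of this exponent is optimal when $H\ge2$ and $C\ge(20H)^{11}$. The lower bound concerns guarantees that are uniform in the numbers of states and actions. It holds for every bounded loss on finite batches of transitions, every number of features and every final linear layer.

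## 1 INTRODUCTION

Supervised learning minimizes an average loss, and for the squared loss an excess of $\eta$ certifies an error of $\sqrt\eta$. $Q$-learning (Watkins & Dayan, 1992) has no such certificate. Its update is not the gradient of a loss, and with function approximation it can diverge. Differentiating through its target gives a true gradient, but the resulting loss has the wrong minimizer when transitions are random (Baird, 1995).

The paper *$Q$-learning with regularization converges with non-linear non-stationary features*, henceforth QLR, proposes a compromise. The hidden layers descend a loss, and a regularized linear layer learns $Q$-values on top of them. Three losses are suggested: reconstruction, bisimulation and the sampled Bellman residual. The error bound of QLR contains the distance from $Q^*$ to the span of the learned features, and the characterization of those features is left open. In this work, we ask the question for all losses at once. Is there a loss whose approximate minimization forces the features to represent $Q^*$, and how precise must the minimization be?

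In Section 3, we construct such a loss for finite Markov decision processes with bounded rewards, given a bound $C$ on the concentrability of the data. It has $K$ outputs, and the last one is the estimate of $Q^*$. We bound the error in terms of the excess loss. We also show that every stationary point in the space of value-bounded outputs has error at most $He^{-K/(2H)}$.

In Section 4, we prove a lower bound for every bounded loss. It rests on an exponentially long sequence of well-covered processes, each of which refines the previous one and has substantially different optimal values.

Together, the two results determine the worst-case error $\mathcal E(\eta)$ of the best loss with values in $[0,1]$, over all finite state and action spaces. For $H\ge2$ and $C\ge(20H)^{11}$,

$$\frac{1}{500\sqrt H}\,\eta^{100/(H\log C)}\;\le\;\mathcal E(\eta)\;\le\;5H\,\eta^{1/(7H\log C)}.$$

In this regime, certifying an error of $1/(1500\sqrt H)$ requires $\eta\le C^{-H/100}$, however the loss is designed. Under the same assumptions, the Bellman error certifies $H\sqrt{C\eta}$, but it needs an inner maximization or two samples from the same state. Giving up both devices is therefore possible, at an exponential cost in precision.

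## 2 BACKGROUND

A Markov decision process has finite sets of states $\mathcal X$ and actions $\mathcal A$, rewards in $[-1,1]$ and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $[n]=\{1,\dots,n\}$. The optimal value $Q^*$ is the fixed point of

$$(Tq)(x,a)=\mathbb E\big[R+\gamma\max_{a'}q(X',a')\mid x,a\big].$$

The data are independent transitions $(X,A,R,X')$, where $(X,A)$ follows a distribution $\mu$ of full support. Unmarked norms and inner products are those of $L^2(\mu)$. We use the following standard coverage condition (Munos, 2007; Chen & Jiang, 2019).

**Assumption 1.** The concentrability is at most $C\ge1$. That is, if $(X_0,A_0)\sim\mu$ and later actions follow any policy, then the law of $(X_t,A_t)$ is at most $C\mu$ for all $t$.

For $f\ge0$, let $(\Lambda f)(x,a)=\mathbb E[\max_{a'}f(X',a')\mid x,a]$. This operator is monotone, subadditive and positively homogeneous. Moreover, $\Lambda^tf$ is the conditional expectation of $f(X_t,A_t)$ under some policy. Hence, using Jensen's inequality for the second bound,

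$$|Tq-T\tilde q|\le\gamma\Lambda|q-\tilde q|,\qquad \|\Lambda^tf\|\le\sqrt C\,\|f\|\quad(t\ge0).\tag{1}$$

Iterating equation 1 gives $\|q-Q^*\|\le H\sqrt C\,\|q-Tq\|$, the guarantee for the Bellman error mentioned above.

**Definition 1.** A *scheme* on $\mathcal X\times\mathcal A$ with $K$ features and batch size $J$ consists of a set $\mathcal U$ of parameters, features $\phi_u:\mathcal X\times\mathcal A\to\mathbb R^K$, and a loss $\ell(u;Z_1,\dots,Z_J)\in[0,1]$ of $J$ transitions. Given a process, let $h(u)=\mathbb E\,\ell(u;Z_1,\dots,Z_J)$ and

$$\operatorname{exc}(u)=h(u)-\inf_{\mathcal U}h,\qquad \operatorname{err}(u)=\min_{v\in\mathbb R^K}\|Q^*-\phi_u\cdot v\|.$$

The parameter may include decoders, auxiliary heads or an entire model. No convexity or continuity is required. The three losses of QLR are schemes with $J\le2$, once they are bounded and rescaled. Since $\operatorname{err}$ uses the best $v$, a lower bound on it applies to any method of training the final layer.

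For given $\gamma$ and $C$, we define

$$\mathcal E(\eta)=\inf_{K,J}\ \sup_{\mathcal X,\mathcal A,\mu}\ \inf_{\text{schemes}}\ \sup\{\operatorname{err}(u):\operatorname{exc}(u)\le\eta\}.$$

The last supremum is over parameters and over processes satisfying Assumption 1.

## 3 LEARNING WITH A FULL-GRADIENT LOSS

We consider an architecture with outputs $q_1,\dots,q_K:\mathcal X\times\mathcal A\to[-H,H]$, and we set $q_0=0$. To allow a smooth loss, let $\max_\tau f=\tau\log\big(|\mathcal A|^{-1}\sum_ae^{f(a)/\tau}\big)$ for $\tau>0$ (Asadi & Littman, 2017), and let $\max_0=\max$.

**Definition 2.** Let $\rho=1/(160H^2C^3)$ and $y_k=r+\gamma\max_\tau q_k(x',\cdot)$. The *chain loss* of a transition $(x,a,r,x')$ is

$$\ell(q)=\sum_{k=0}^{K-1}\rho^k\Big[\big(q_{k+1}(x,a)-y_k\big)^2-\big(q_k(x,a)-y_k\big)^2\Big].$$

All outputs minimize this loss, including through the targets. We write $h(q)$ for its expectation and $\Delta(q)=h(q)-\inf h$, with the infimum over all outputs with values in $[-H,H]$. We also define

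$$G(q)=\max_{1\le k\le K}\frac{\|\nabla_{q_k}h\|}{2\rho^{k-1}},$$

with gradients taken in $L^2(\mu)$. When $\tau=0$, each maximum is differentiated through any one maximizing action.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\epsilon_{K,\tau}=He^{-K/(2H)}+H\tau\log|\mathcal A|$. For all $\tau\ge0$ and all outputs with values in $[-H,H]$,*

(i) $\|q_K-Q^*\|\le\epsilon_{K,\tau}+\sqrt{\Delta(q)\,\rho^{-K}}$;

(ii) $\|q_K-Q^*\|\le\epsilon_{K,\tau}+5H\sqrt C\,G(q)$.

Two properties of the loss explain the result. First, both squares in a bracket have the same target, so the conditional variance that biases the sampled Bellman residual cancels. Second, the gradient through $y_k$ is multiplied by $q_{k+1}-q_k$, which vanishes as the chain approaches the fixed point. For this reason $\rho$ need not decrease with the desired accuracy.

*Proof.* In this proof, $T$ is the Bellman operator with $\max_\tau$ in place of $\max$, and $Q_\tau$ is its fixed point. Equation 1 still holds, $T$ preserves the range $[-H,H]$, and $\|Q_\tau-Q^*\|_\infty\le H\tau\log|\mathcal A|$. Let

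$$\delta_k=\|q_{k+1}-Tq_k\|,\qquad b_k=\|q_k-Tq_k\|,\qquad e_k=\|q_k-Q_\tau\|.$$

Since the variances cancel, $h(q)=\sum_{k<K}\rho^k(\delta_k^2-b_k^2)$. For $0\le n<K$, define

$$S_n=\sum_{k=n}^{K-1}\rho^{k-n}\delta_k^2,\qquad B_n=\sum_{k=n+1}^{K-1}\rho^{k-n}b_k^2 .$$

We first show that, if $S_n\le B_n+\zeta_n$ for all $n$ and some numbers $\zeta_n\ge0$, then

$$e_K\le He^{-K/(2H)}+\sum_{n<K}\Big(\frac{1+\gamma}2\Big)^{K-1-n}\sqrt{2C\zeta_n}.\tag{2}$$

By equation 1 and $\|q_{k+1}-q_k\|\le\delta_k+b_k$, we have

$$b_{k+1}\le\delta_k+\sqrt C(\delta_k+b_k),\qquad\text{so}\qquad b_{k+1}^2\le5C(\delta_k^2+b_k^2).$$

Put $\lambda=5C\rho\le1/32$. Summing over $k$ gives

$$B_n\le\lambda(S_n+b_n^2+B_n)\le\lambda(2B_n+\zeta_n+b_n^2).$$

Hence $B_n\le2\lambda(\zeta_n+b_n^2)$ and $\delta_n^2\le S_n\le2\lambda b_n^2+2\zeta_n$. Equation 1 also gives $b_n\le2\sqrt C\,e_n$. By the choice of $\rho$,

$$\sqrt C\,\delta_n\le\frac{1-\gamma}{2}\,e_n+\sqrt{2C\zeta_n}.$$

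Next, iterating $|q_{k+1}-Q_\tau|\le|q_{k+1}-Tq_k|+\gamma\Lambda|q_k-Q_\tau|$ yields

$$e_n\le E_n:=\gamma^nH+\sqrt C\sum_{k<n}\gamma^{n-1-k}\delta_k .$$

Therefore $E_{n+1}=\gamma E_n+\sqrt C\delta_n\le\frac{1+\gamma}2E_n+\sqrt{2C\zeta_n}$, which proves equation 2.

For (i), fix $n$ and replace $q_k$ by $T^{k-n}q_n$ for every $k>n$. The terms of $h$ with index below $n$ do not change. The term with index $n$ becomes $-\rho^nb_n^2$, and the later terms become non-positive. Thus $\Delta(q)\ge\rho^n(S_n-B_n)$, and we may take $\zeta_n=\Delta(q)\rho^{-n}$. The sum in equation 2 is then at most $2\sqrt{2C\Delta(q)\rho^{1-K}}\le\sqrt{\Delta(q)\rho^{-K}}$.

For (ii), let $1\le k<K$. The derivative of $h$ with respect to $q_k$ in a direction $f$, divided by $2\rho^{k-1}$, is

$$\langle q_k-Tq_{k-1},f\rangle-\rho\langle q_k-Tq_k,f\rangle-\rho\gamma\,\mathbb E\big[(q_{k+1}-q_k)(X,A)\,f'\big],$$

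where $f'$ is a convex combination of the values $f(X',a')$. By equation 1, the last expectation is at most $\sqrt C(\delta_k+b_k)\|f\|$ in absolute value. Hence $\delta_{k-1}\le G+\rho\sqrt C(\delta_k+2b_k)$, and

$$\delta_{k-1}^2\le2G^2+10C\rho^2(\delta_k^2+b_k^2).$$

For $k=K$ only the first inner product is present, so $\delta_{K-1}\le G$. Summing gives

$$S_n\le\frac{2G^2}{1-\rho}+10C\rho\,(S_n+B_n).$$

Since $10C\rho\le1/16$, we obtain $S_n\le B_n+3G^2$. With $\zeta_n=3G^2$, the sum in equation 2 is at most $2H\sqrt{6C}\,G\le5H\sqrt C\,G$. $\square$

We now train all the layers of a non-linear architecture $u\mapsto q_u=(q_{u,1},\dots,q_{u,K})$ on a single time-scale.

**Theorem 2.** *Suppose that Assumption 1 holds and $\tau>0$. Suppose that $q_u$ has values in $[-H,H]$ and has bounded first and second derivatives in $u\in\mathbb R^D$. Let*

$$u_{t+1}=u_t-\beta_t\nabla_u\ell(q_{u_t})$$

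*on independent transitions, with $\beta_t>0$, $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$. Then, with probability 1, $\nabla_uh(q_{u_t})\to0$, the excess $\Delta(q_{u_t})$ has a limit $\Delta_\infty$, and*

$$\limsup_t\|q_{u_t,K}-Q^*\|\le\epsilon_{K,\tau}+\sqrt{\Delta_\infty\rho^{-K}}.$$

*At any limit point of $u_t$ where the Jacobian of $u\mapsto q_u$ is surjective, the error is at most $\epsilon_{K,\tau}$.*

The derivative bounds hold for any smooth network whose weights pass through a scaled $\tanh$. The quantity $\Delta_\infty$ includes both the approximation error of the network and its optimization error. We do not claim that it is always small.

*Proof.* We use Bertsekas & Tsitsiklis (2000, Proposition 3). It applies to a function that is bounded below and has a Lipschitz gradient, with unbiased gradient estimates of bounded variance and learning rates as above. It states that, with probability 1, the values of the function converge and its gradients tend to zero. These conditions hold for $u\mapsto h(q_u)$, and Theorem 1(i) gives the displayed bound. At a limit point the gradient in $u$ vanishes. If the Jacobian is surjective there, then $G=0$ and Theorem 1(ii) applies. $\square$

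## 4 LEARNING WITH AN ARBITRARY BOUNDED LOSS

The factor $\rho^{-K}$ in Theorem 1(i) is exponential in the horizon. We now show that every scheme pays a factor of this kind.

**Theorem 3.** *Let $m\ge8$ be a power of two, $W\ge2$ an integer, $\eta\in(0,1]$ and $L=\lceil\log(3/\eta)/\log W\rceil$. For all $K$ and $J$ there is an $n$ with the following property. Let $\mathcal X=[n]$, $|\mathcal A|=Wm^5$ and $\mu$ be uniform. For every scheme with $K$ features and batch size $J$, there is a process with deterministic rewards in $[0,1]$ and concentrability at most $|\mathcal A|^2$, and there is a parameter $u$, such that*

$$\operatorname{exc}(u)\le\eta,\qquad\operatorname{err}(u)\ge\frac{\gamma\,\big(\gamma^2(1-5/m)\big)^L}{8\sqrt{L+1}}.$$

The number of states depends on $\eta$, $K$ and $J$. It is large enough that a batch rarely contains the same state twice, so the theorem concerns guarantees that are uniform in $|\mathcal X|$. It limits what the value of a loss can certify, and it is not a bound on the running time of an optimizer.

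The proof has two parts. Section 4.1 shows that an accurate scheme must lower its optimal loss at each step of a sequence of refinements, which a bounded loss cannot do for long. Sections 4.2 and 4.3 construct a sequence of length $W^L$.

### 4.1 REFINEMENTS

Consider processes $\mathcal M_1,\dots,\mathcal M_N$ with a common action set, finite state sets $\mathcal S_k$ and deterministic rewards in $[0,1]$. Each has a state distribution $\mu_k$ with positive rational entries, and its data use uniform actions.

We call the sequence *refining* if, for each $k\ge2$, there is a projection $\mathcal S_k\to\mathcal S_{k-1}$ that carries the law of one transition of $\mathcal M_k$ to that of $\mathcal M_{k-1}$. Nothing is required of longer trajectories. Let $\psi_k$ be $Q_k^*$ minus its conditional expectation given the action and the projected state.

A *labeling* is a map $\sigma:[n]\to\mathcal S_k$ whose fibers have sizes $n\mu_k(s)$. It defines an *expansion* of $\mathcal M_k$ on $[n]$. From $(x,a)$, draw the reward and the next label as $\mathcal M_k$ does from $(\sigma(x),a)$, and then draw the next state uniformly from the fiber of that label. The optimal value of the expansion is $Q_k^*(\sigma(x),a)$.

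**Lemma 1.** *Consider a refining sequence with $N-1\ge2/\eta$ and $\|\psi_k\|\ge\omega>0$ for all $k\ge2$. For all $K,J$ there is an $n$ such that, for every scheme on $[n]\times\mathcal A$ with uniform $\mu$, some expansion and some $u$ satisfy $\operatorname{exc}(u)\le\eta$ and $\operatorname{err}(u)\ge\omega/2$.*

*Proof.* Let $\mu_{\min}=\min_{k,s}\mu_k(s)$. Choose $n$ so that all $n\mu_k(s)$ are integers and

$$\frac{4J^2}{n\mu_{\min}}\le\frac\eta6,\qquad\frac{8H^2(K+1)}{n\omega^2}<\frac\eta7 .$$

We choose labelings $\sigma_1,\sigma_2,\dots$ in turn, with $\sigma_1$ arbitrary. Let $h_k$ be the expected loss in the $k$-th expansion, and let $h_k^*$ be its infimum. Given $\sigma_{k-1}$, fix $u$ with $h_{k-1}(u)\le h_{k-1}^*+\eta/6$. Draw $\sigma_k$ uniformly among the labelings that project to $\sigma_{k-1}$.

*The loss of $u$.* A batch is generated by drawing $J$ transitions between labels and then drawing $2J$ states from the corresponding fibers. Drawing these states without replacement changes the law by at most $2J^2/(n\mu_{\min})$ in total variation.

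Make this change in both expansions, and average over $\sigma_k$. By symmetry, the states are in both cases a uniform tuple of distinct elements of the prescribed fibers of $\sigma_{k-1}$. The projected labels, actions and rewards have the same law, because the sequence is refining. The two modified laws therefore agree, and

$$\mathbb E\,h_k(u)\le h_{k-1}(u)+\eta/6\le h_{k-1}^*+\eta/3 .$$

Since $h_k(u)\in[0,1]$, Markov's inequality gives $h_k(u)\le h_{k-1}^*+\eta/2$ with probability at least $\eta/(6+\eta)\ge\eta/7$.

*The error of $u$.* The optimal value of the new expansion is $f+\psi$, where $\psi(x,a)=\psi_k(\sigma_k(x),a)$ and $f$ depends only on $\sigma_{k-1}$. Let $\Pi$ be the orthogonal projection onto the span of $f$ and the $K$ features $\phi_u$. This space does not depend on $\sigma_k$.

For each $a$, the entries of $\psi(\cdot,a)$ are bounded by $H$. Within a fiber of $\sigma_{k-1}$ they are exchangeable and sum to zero, and different fibers are independent. They thus have mean zero and covariance matrix at most $2H^2I$. It follows that $\mathbb E\langle\psi,g\rangle^2\le2H^2\|g\|^2/n$ for every fixed $g$, and so

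$$\mathbb E\|\Pi\psi\|^2\le2H^2(K+1)/n .$$

Hence $\|\Pi\psi\|>\omega/2$ has probability less than $\eta/7$.

We can therefore fix $\sigma_k$ such that

$$h_k(u)\le h_{k-1}^*+\eta/2,\qquad\operatorname{err}(u)\ge\|\psi-\Pi\psi\|\ge\omega/2 .$$

If the lemma fails, then $h_k(u)>h_k^*+\eta$, so $h_k^*<h_{k-1}^*-\eta/2$. After $N-1$ steps this gives $h_N^*<0$, a contradiction. $\square$

### 4.2 A LONG REFINING SEQUENCE

Let $\mathbb F$ be the field with $m$ elements. Let $\mathcal Y$ be the set of polynomials $y(z)=y_0+y_1z+\dots+y_4z^4$ over $\mathbb F$, and write $\operatorname{mid}(y)=(y_1,y_2,y_3)$.

A *probe* of $y$ is the random triple $(z,y(z),y_4)$, with $z$ uniform in $\mathbb F$. For $p\in\mathcal Y$ and $\theta\in\mathbb F^3$, define the test

$$\chi(p,\theta)=\mathbf 1\{p(\theta_1)=\theta_2\ \text{and}\ p_4\ne\theta_3\}.$$

We use four facts.

(a) If $\theta$ is uniform, then $\mathbb E\chi(p,\theta)\le1/m$.

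(b) If $\theta$ is a probe of $y$, then $\mathbb E\chi(p,\theta)\le4/m$ for every $p$.

(c) If $\theta$ is a probe of $y$ whose third entry is redrawn uniformly, then $\mathbb E\chi(y,\theta)=1-1/m$, and $\mathbb E\chi(p,\theta)\le4/m$ for $p\ne y$.

(d) If $y$ is uniform subject to a given value of $\operatorname{mid}(y)$, then a probe of $y$ is uniform in $\mathbb F^3$.

Fact (a) is immediate. Facts (b) and (c) hold because distinct polynomials agree on at most four points, and because $y$ always fails its own complete probe. Fact (d) holds because $z$, $y_4$ and $y_0$ are independent and uniform.

The construction exploits the difference between (b) and (c). While an intermediate state does not record the third entry of a probe, choosing $y$ almost always passes the test. Once the state records that entry, choosing $y$ always fails. We use this reversal to make each stage change $W$ times for every change of the stage below it. Fact (d) prevents a policy from accumulating control over many stages.

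**Notation.** The action set is $\mathcal A=[W]\times\mathcal Y$, and we call the first component of an action its *channel*. Fix a map $\operatorname{bit}:\mathcal Y\to\{0,1\}$ that takes each value equally often. Define

$$\chi_j(p,y)=\chi(p,\operatorname{mid}(y))\quad(0\le j<L),\qquad\chi_L(p,y)=\mathbf 1\{\operatorname{bit}(p)=\operatorname{bit}(y)\}.$$

Let $\alpha_0=0$, $g_0=1$ and

$$\alpha_j=\gamma^2\big(\alpha_{j-1}+4g_{j-1}/m\big),\qquad g_j=\gamma^2(1-5/m)\,g_{j-1}.$$

By induction, $\alpha_j+g_j\le1$.

For $k\in[W^L]$, let $k_j=\lceil k/W^{L-j}\rceil$. Then $k_0=1$, $k_L=k$ and $k_j=W(k_{j-1}-1)+c_j$ for some $c_j\in[W]$.

**States of $\mathcal M_k$.** There is an absorbing terminal state with zero reward, and there are $2L+2$ layers.

- The *entry layer* has states $(y^1,\dots,y^k)\in\mathcal Y^k$.
- The *decision layer* $\mathcal D_j$, for $0\le j\le L$, has states $(y^1,\dots,y^{k_j};p)\in\mathcal Y^{k_j}\times\mathcal Y$.
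- The *probe layer* $\mathcal P_j$, for $1\le j\le L$, has states $(c;\theta^1,\dots,\theta^{k_{j-1}};p)$ with $c\in[W]$, $\theta^i\in\mathbb F^3$ and $p\in\mathcal Y$. The third entry of the last triple is omitted when $c\ge c_j$.

The distribution $\mu_k$ gives mass $1/2$ to the terminal state and $1/(4L+4)$ to each layer. Within a layer, all recorded coordinates are independent and uniform, with $c$ drawn first in a probe layer.

**Transitions of $\mathcal M_k$.** Rewards are zero unless stated.

1. From the entry layer, action $(c,p)$ leads to the state of $\mathcal D_L$ with the same list of polynomials and last component $p$.
2. From $(y^1,\dots,y^{k_j};p)\in\mathcal D_j$ with $j\ge1$, action $(c,p')$ is *legal* if $\chi_j(p,p')=1$. An illegal action pays $\alpha_j$ and terminates. A legal action leads to $(c;\theta^1,\dots,\theta^{k_{j-1}};p')\in\mathcal P_j$. The triples are drawn independently, with $\theta^i$ a probe of $y^{W(i-1)+c}$, or uniform if that index exceeds $k_j$. The omitted entry, if any, is discarded.
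3. From $(c;\theta^1,\dots,\theta^{k_{j-1}};p)\in\mathcal P_j$, every action has the same effect. The omitted entry, if any, is filled uniformly. The next state is $(y^1,\dots,y^{k_{j-1}};p)\in\mathcal D_{j-1}$, with the $y^i$ independent and uniform subject to $\operatorname{mid}(y^i)=\theta^i$.
4. From $(y^1;p)\in\mathcal D_0$, every action pays $\chi_0(p,y^1)$ and terminates.

### 4.3 VALUES AND COVERAGE

**Lemma 2.** *The sequence $\mathcal M_1,\dots,\mathcal M_{W^L}$ is refining.*

*Proof.* The recorded coordinates only increase with $k$. This is clear for the entry and decision layers. In channel $c$ of $\mathcal P_j$, the first two entries of $\theta^i$ are recorded exactly when $i\le k_{j-1}$, and the third exactly when $W(i-1)+c<k_j$. Let the projections delete coordinates.

Consider the complete process, with the same rules, that records $W^L$ polynomials in the entry layer, $W^j$ polynomials in $\mathcal D_j$ and $W^{j-1}$ full triples in $\mathcal P_j$. Deleting coordinates from one of its transitions gives a transition of $\mathcal M_k$. In rule 2, this holds because a probe of a deleted polynomial is uniform and independent of the other coordinates, by (d). In rule 3, it holds because a deleted entry is uniform and independent of the recorded state. Rule 1 copies the list, and legality and rewards use only coordinates that are never deleted.

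All the transition laws are thus nested marginals of a single law. $\square$

**Lemma 3.** *In $\mathcal M_k$, the optimal value of a state $(y^1,\dots,y^{k_j};p)\in\mathcal D_j$ is $\alpha_j+g_j\chi_j(p,y^{k_j})$. Moreover, for $k\ge2$,*

$$\|\psi_k\|\ge\frac{\gamma g_L}{4\sqrt{L+1}}.$$

*Proof.* The case $j=0$ is rule 4. Let $j\ge1$. By induction, a legal action $(c,p')$ has value

$$\gamma^2\big(\alpha_{j-1}+g_{j-1}\,\mathbb E\chi(p',\theta)\big),$$

where $\theta$ is the last triple after any omitted entry is filled. There are three cases.

- If $c>c_j$, then $\theta$ is uniform and (a) applies.
- If $c<c_j$, then $\theta$ is a complete probe and (b) applies.
- If $c=c_j$, then $\theta$ is a probe of $y^{k_j}$ with its third entry redrawn, and (c) applies.

Every legal action therefore has value at most $\alpha_j$, except for $(c_j,y^{k_j})$. That action is legal exactly when $\chi_j(p,y^{k_j})=1$, and it then has value $\alpha_j+g_j$. An illegal action always exists and pays $\alpha_j$. This proves the formula.

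On the entry layer, the value of action $(c,p)$ is consequently

$$\gamma\alpha_L+\gamma g_L\mathbf 1\{\operatorname{bit}(p)=\operatorname{bit}(y^k)\}.$$

The projection deletes $y^k$, which is uniform and independent of the other polynomials. Hence $|\psi_k|=\gamma g_L/2$ on a layer of mass $1/(4L+4)$. $\square$

**Lemma 4.** *Every expansion of $\mathcal M_k$ has concentrability at most $|\mathcal A|^2$ under the uniform distribution.*

*Proof.* Start $\mathcal M_k$ from $\mu_k$ and follow any randomized, history-dependent policy. We show that the state law at each time $t\ge1$ is at most $|\mathcal A|\mu_k$.

This holds at the terminal state, whose mass is $1/2$. The layers have equal mass and are visited in a fixed order, so a layer can be occupied at time $t$ from at most one starting layer. We condition on that starting layer.

Consider the list of polynomials on arrival at $\mathcal D_j$. It is uniform if the process started there or came from the entry layer. Otherwise its members are independent and uniform given their middle coefficients. Imagine drawing the triples of rule 2 for all $W$ channels before the action is chosen, without showing them to the policy. By (d), the triples of each fixed channel are independent and uniform.

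It follows that the probability of reaching $\mathcal P_j$ with channel $c$ and given recorded triples is at most the uniform probability of those triples. Within $\mathcal P_j$, the distribution $\mu_k$ also spreads its mass over $c$ and $p$, which have $Wm^5$ values. The density ratio on $\mathcal P_j$ is thus at most $Wm^5=|\mathcal A|$.

Rule 3 maps uniform triples to a uniform list. Summing the preceding bound over channels, the probability of reaching $\mathcal D_{j-1}$ with a given list is at most $W$ times its uniform probability. This also holds if the process started in $\mathcal P_j$, and it holds for $\mathcal D_L$, since the list is uniform in both cases. The component $p$ costs another factor $m^5$, so the ratio is again at most $|\mathcal A|$.

In an expansion, the labels evolve as in $\mathcal M_k$ under some randomized policy, and the current state is uniform in its fiber. The state density is therefore at most $|\mathcal A|$. The choice of action contributes at most another factor $|\mathcal A|$. $\square$

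*Proof of Theorem 3.* We have $W^L-1\ge3/\eta-1\ge2/\eta$. By Lemmas 2 and 3, Lemma 1 applies with $\omega=\gamma g_L/(4\sqrt{L+1})$, where $g_L=(\gamma^2(1-5/m))^L$. Lemma 4 bounds the concentrability. $\square$

### 4.4 THE OPTIMAL EXPONENT

**Theorem 4.** *For all $\gamma\in(0,1)$, $C\ge1$ and $\eta\in(0,1]$,*

$$\mathcal E(\eta)\le5H\eta^\kappa,\qquad\kappa=\frac1{2+2H\log(160H^2C^3)}.$$

*If moreover $H\ge2$ and $C\ge(20H)^{11}$, then*

$$\frac{1}{500\sqrt H}\,\eta^{100/(H\log C)}\le\mathcal E(\eta)\le5H\,\eta^{1/(7H\log C)}.$$

*Proof.* For the upper bound, take $\tau=0$ and $K=\lfloor2\kappa H\log(1/\eta)\rfloor$. Let $\mathcal U$ be the set of all outputs with values in $[-H,H]$, and use these outputs as the features.

The chain loss lies in an interval of length $8H^2/(1-\rho)\le9H^2$. After rescaling it to $[0,1]$, an excess of at most $\eta$ implies $\Delta\le9H^2\eta$. Our choice of $K$ gives $e^{-K/(2H)}\le e^{1/2}\eta^\kappa$ and $\eta\rho^{-K}\le\eta^{2\kappa}$. Theorem 1(i) then bounds the error by $(e^{1/2}+3)H\eta^\kappa\le5H\eta^\kappa$. If $K=0$, the zero feature satisfies the same bound. Under the additional hypotheses,

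$$1/\kappa\le2H\big(\log(400H^2)+3\log C\big)\le7H\log C.$$

For the lower bound, let $m$ be the power of two in $[10H,20H)$, and let $W=\lfloor C^{1/22}\rfloor$. Then $W^2m^{10}\le C$ and $W\ge6$. Also $\log W\ge0.9\log(W+1)\ge(\log C)/25$, so

$$L\le1.62+25\log(1/\eta)/\log C.$$

Since $1-x\ge e^{-1.4x}$ on $[0,1/2]$, we have $\gamma^2(1-5/m)\ge e^{-3.5/H}$. Moreover, $L+1\le He^{L/H}$ and $\gamma\ge1/2$. For every $K$ and $J$, Theorem 3 thus gives an error of at least

$$\frac{e^{-4L/H}}{16\sqrt H}\ge\frac{e^{-3.24}}{16\sqrt H}\,\eta^{100/(H\log C)}\ge\frac{1}{500\sqrt H}\,\eta^{100/(H\log C)}.\qquad\square$$

## 5 RELATED WORK

The need for two samples in Bellman error minimization goes back to Baird (1995). Sutton & Barto (2018, Section 11.6) show that the Bellman error is not determined by data observed through features. Ollivier (2018) proves that temporal-difference learning is a gradient descent for on-policy evaluation of reversible chains. Gradient temporal-difference and saddle-point methods handle general processes through an auxiliary estimator or an inner optimization (Sutton et al., 2009; Dai et al., 2018). The kernel loss of Feng et al. (2019) is an expectation over pairs of transitions, so its bounded versions fall under Theorem 3 with $J=2$. Lee & Yang (2026) study the stationary points of the Bellman residual for control.

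Definition 2 combines two known ideas. The difference of squares that cancels the variance is due to Antos et al. (2008), where the subtracted term is optimized adversarially. Chains of successive Bellman iterates appear in De Asis et al. (2020) and Schmitt et al. (2022). The closest method is that of Vincent et al. (2026), which differentiates through such a chain and learns auxiliary networks for its residuals. Our loss subtracts the fit of the preceding output and weights the terms geometrically, so that all variables minimize one expectation. The error propagation in its analysis follows Munos (2007).

Converting excess loss into error is the subject of calibration theory (Bartlett et al., 2006), and Osokin et al. (2017) exhibit exponentially poor calibration in structured prediction. Voelcker et al. (2025) identify miscalibration in particular value-aware losses. Hiding latent states in large random blocks is a standard device in offline lower bounds (Foster et al., 2022; Jia et al., 2024). Lemma 1 combines it with an increment argument in the style of regularity lemmas. Section 4.2 borrows polynomial identity testing and the masking used in secret sharing (Shamir, 1979). We know of no published matching bounds on the calibration exponent for $Q^*$ over all bounded losses.

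## 6 CONCLUSION

We constructed a single-transition loss whose near-minimizers and stationary points, among value-bounded outputs, approximate $Q^*$ under concentrability. For $H\ge2$ and $C\ge(20H)^{11}$, its exponent $\Theta(1/(H\log C))$ has the best order that a bounded loss can guarantee uniformly over state and action spaces. In this regime, full-gradient feature learning as proposed in QLR can be made accurate, but every bounded loss requires precision exponential in the horizon to certify that accuracy.

We have not determined the leading constant of the exponent, or its order when $C$ stays bounded as $\gamma\to1$. It also remains to find architectures of moderate size for which training makes $G$ small, since the guarantee of Theorem 1(ii) depends only polynomially on $H$ and $C$.
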